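# The Number of Vectors Similar to a Binary Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data set $A\subseteq\{0,1\}^n$ might record which of $n$ symptoms are shown by each of $m$ patients. In the measure of Anthony and Hammer, a new patient has similarity at least $k$ to $A$ if every choice of $k$ of that patient's entries is matched by some member of $A$. Veal showed that high similarity can guarantee a correct classification. How many new patients can $m$ old ones vouch for in this way? We prove an isoperimetric upper bound on this number. We use it to find the least size of a data set with $N$ outside vectors of similarity at least $k$, up to factors polylogarithmic in that size and uniformly in $n$, $k$ and $N$. For $N\le k+1$ we find the size exactly. When $n$ is polynomial in $k$, the largest number of such vectors follows a staircase, gaining a factor of about $n/k$ as $m$ passes each of $k^2,k^3,\dots$

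## 1 Introduction

This report concerns the similarity measure of Anthony and Hammer [AH06], whose properties were studied further by Veal [Vea05].

Suppose that the vectors in a set $A$ describe patients with known diagnoses, and that we have found a rule which is correct on all of them. Suppose also that both our rule and the true one are disjunctive normal forms with at most $t$ terms, each of at most $l$ literals. By [Vea05, Theorem 2.5], our rule is then correct on every vector whose similarity to $A$ is at least $t+l$. The worth of this guarantee depends on how many new vectors it covers. We ask how large that number can be for a data set of a given size.

In section 2 we prove an upper bound in terms of the simplicial order on the cube. In its simplest form it says that a set of fewer than $\sum_{i\le w}\binom ki$ vectors has fewer than $\sum_{i\le w-1}\binom ni$ outside vectors of similarity at least $k$. In section 3 we prove the main result, Theorem 3.6. Up to factors polylogarithmic in the answer, the least size of a data set with $N$ such vectors is

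$$\min\{\Psi\log N,\ 2^k\log\log N\},\qquad\text{where}\quad \Psi=\min_{w\ge1}\left\lceil \frac{N}{\sum_{i\le w-1}\binom ni}\right\rceil\sum_{i\le w}\binom ki .$$

Thus the cheapest collections of new vectors to cover are, to this accuracy, unions of Hamming balls and subcubes. In section 4 we work out the answer in three ranges of the parameters.

We write $\mathbf x|_I$ for the restriction of $\mathbf x$ to an index set $I\subseteq[n]$, and put

$$A_{\mathbf x,I}=\{\mathbf y\in A:\ \mathbf y|_I=\mathbf x|_I\}.$$

We abbreviate $\sum_{i\le w}\binom ni$ to $\binom n{\le w}$, and $\log$ is to base 2.

**Definition 1.1** *The* similarity *$s(\mathbf x,A)$ is the largest $k\le n$ such that $A_{\mathbf x,I}\neq\emptyset$ whenever $|I|\le k$, with $s(\mathbf x,\emptyset)=0$. For $1\le k<n$, a* $k$-limit *of $A$ is a vector $\mathbf x\notin A$ with $s(\mathbf x,A)\ge k$.*

*Let $L(n,k,m)$ be the largest number of $k$-limits of a set of at most $m$ vectors in $\{0,1\}^n$. Let $M(n,k,N)$ be the least $m$ for which $L(n,k,m)\ge N$.*

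Appending a zero to every vector shows that $L$ cannot decrease, and $M$ cannot increase, as $n$ grows.

The name '$k$-limit' comes from circuit complexity [HJP95], where one wants to show that a large set must have limits. Tate and Grochow [TG25] study the problem of computing them. To our knowledge the largest possible number of limits has not been considered, although its two extreme cases appear in [Vea05]. Proposition 3.7 there shows that one $k$-limit requires $|A|\ge k+1$. Theorem 3.6 there shows that $|A|\ge2^k$ if every vector has similarity at least $k$. Sets with the latter property are covering arrays [KS73]. Sets to which every vector of a given small weight is similar correspond to cover-free families and their generalisations [DR82, EFF85, SWZ00]. In those problems the vectors to be covered are prescribed, whereas our lower bounds on $|A|$ hold for every choice of $N$ vectors.

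The closest general bounds come from results on traces, since on any $k$ indices $A$ shows every pattern that its limits show. For $m<2^k$ the Sauer–Shelah lemma [Sau72, She72] gives $L\le\binom n{\le\log m}$. For $k=\alpha n$ and $m=n^c$, with $0<\alpha<1<c$ fixed, the essentially optimal trace theorem of Alon, Moshkovitz and Solomon [AMS19] gives $L\le n^{c'+o(1)}$, where $c'=1+(c-1)(2-\log(1+\alpha))>c$. We shall see that the true exponent is $c-1$.

## 2 Data set size and similarity

In this section we bound the number of limits by splitting repeatedly on a well chosen index. The bookkeeping uses the following order.

**Definition 2.1** *For distinct finite sets $E,F$ of positive integers, write $E<F$ if $|E|<|F|$, or if $|E|=|F|$ and the least element of $E\triangle F$ lies in $E$. This is the* simplicial order*. Let $r_d(F)$ be the number of subsets of $[d]$ that precede $F$. Let $F^-$ be $F$ with its largest element removed, where $\emptyset^-=\emptyset$.*

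Every integer $m$ with $0\le m<2^d$ equals $r_d(F)$ for exactly one $F\subseteq[d]$.

We identify subsets of $[d]$ with binary vectors, and call two of them *neighbours* if they differ in one entry. The *interior* of a family consists of those members whose neighbours all belong to it. Harper's theorem [Har66] states that, among families of a given size, an initial segment of the simplicial order has the fewest vectors within distance 1 of it. The map $G\mapsto[d]\setminus G$ reverses the order, so on passing to complementary families we get the form we need: *among families of a given size, an initial segment has the largest interior.*

**Lemma 2.2**

*(a) If $E\le F$ then $E^-\le F^-$.*

*(b) If $F\subseteq[d+1]$ then $r_{d+1}(F)=r_d(F)+r_d(F^-)$.*

*(c) If $F\subseteq[d]$ then the interior of $\{G\subseteq[d]:G<F\}$ is $\{G\subseteq[d]:G<F^-\}$.*

**Proof of 2.2:** Sets of equal size are ordered lexicographically as increasing sequences. This gives (a). It also shows that, for $G\subseteq[d]$ and $F\subseteq[d+1]$,

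$$G\cup\{d+1\}<F\iff G<F^-. \tag{1}$$

Counting separately the sets that do and do not contain $d+1$ gives (b).

For (c), suppose first that $G<F^-$. Then $G$ and all its neighbours precede $G\cup\{d+1\}$, and so precede $F$ by (1).

Conversely, let $G$ be in the interior. Then $G\ne[d]$. Let $j$ be the largest element of $[d]\setminus G$, so that $G'=G\cup\{j\}$ precedes $F$. If $|G'|<|F|$ then $G<F^-$. Otherwise the least element $i$ of $G'\triangle F$ lies in $G'$, and there is some $i'\in F\setminus G'$. We have $i<i'<j$. Removing $j$ from $G'$ and the largest element from $F$ therefore affects only elements greater than $i$, and again $G<F^-$. □

The next lemma will let us add the bounds for the two sides of a split, provided that the split is not too uneven.

**Lemma 2.3** *Let $F_0,F_1\subseteq[d]$ and $F\subseteq[d+1]$ satisfy $F_0^-\le F_1\le F_0$ and*

$$r_d(F_0)+r_d(F_1)\le r_{d+1}(F). \tag{2}$$

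*Then $r_{n-1}(F_0^-)+r_{n-1}(F_1^-)\le r_n(F^-)$ for every $n\ge d+1$.*

**Proof of 2.3:** With $G$ ranging over the subsets of $[d]$, put

$$\mathcal B=\{G:G<F_0\}\ \cup\ \{G\cup\{d+1\}:G<F_1\}.$$

By Lemma 2.2(c) and $F_0^-\le F_1$, the interior of $\mathcal B$ contains every $G<F_0^-$. Since $F_1^-\le F_0$, it likewise contains $G\cup\{d+1\}$ for every $G<F_1^-$. By (2) we have $|\mathcal B|\le r_{d+1}(F)$, so Harper's theorem and Lemma 2.2(c) give

$$r_d(F_0^-)+r_d(F_1^-)\le r_{d+1}(F^-). \tag{3}$$

This is the case $n=d+1$. By Lemma 2.2(b), the sum of (2) and (3) is (2) with $d+1$ in place of $d$. The general case follows by induction. □

A large set can always be split reasonably evenly.

**Lemma 2.4** *Let $\emptyset\ne E\subseteq[n-1]$, and let $Y\subseteq\{0,1\}^n$ have more than $r_n(E)$ members. Then there is an index at which each of the values 0 and 1 is taken by more than $r_{n-1}(E^-)$ members of $Y$.*

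**Proof of 2.4:** After complementing some coordinates, we may assume that at every index $Y$ has at least as many zeros as ones. Let $\mathcal S=\{G\subseteq[n]:G\le E\}$. This is an initial segment with $|\mathcal S|\le|Y|$, so the total number of ones in $Y$ is at least $\sum_{G\in\mathcal S}|G|$.

By (1), exactly $r_{n-1}(E^-)$ members of $\mathcal S$ contain $n$. For $j<n$, exchanging $j$ and $n$ maps these injectively to members of $\mathcal S$ that contain $j$. If $j\in E$ then $E$ is not in the image, because $(E\setminus\{j\})\cup\{n\}>E$. Hence $\sum_{G\in\mathcal S}|G|>n\,r_{n-1}(E^-)$, and at some index $Y$ has more than $r_{n-1}(E^-)$ ones. □

We state the upper bound for weighted data, as this will be needed in section 3.

**Definition 2.5** *Let $\mu$ assign a non-negative real weight to each vector of $\{0,1\}^n$. A set $Y$ is* $k$-supported *by $\mu$ if*

$$\mu\{\mathbf y:\mathbf y|_I=\mathbf x|_I\}\ \ge\ k+1-|I|\qquad\text{for all }\mathbf x\in Y\text{ and }|I|\le k.$$

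The $k$-limits of $A$ are $k$-supported by unit weights on $A$. Indeed, suppose that $\mathbf x\notin A$ and $|A_{\mathbf x,I}|\le k-|I|$. For each member of $A_{\mathbf x,I}$, add to $I$ an index at which that member differs from $\mathbf x$. No member of $A$ matches $\mathbf x$ on the resulting set, so $s(\mathbf x,A)<k$. This is the argument of [Vea05, Proposition 3.7].

**Theorem 2.6** *Let $1\le k\le n$ and $F\subseteq[k]$. If $Y\subseteq\{0,1\}^n$ is $k$-supported by weights of total less than $r_k(F)+1$, then $|Y|\le r_n(F^-)$.*

**Proof of 2.6:** We use induction on $k$. Suppose that $|Y|>r_n(F^-)$. As $Y$ is not empty, the total weight is at least $k+1$. So $r_k(F)>k$, which means that $|F|\ge2$. This is already a contradiction when $k=1$.

For $k\ge2$, put $E=F^-$, a non-empty subset of $[k-1]$. Split $Y$ and the weights according to the value at the index given by Lemma 2.4, and delete that index. We obtain sets $Y_0,Y_1\subseteq\{0,1\}^{n-1}$. Each has more than $r_{n-1}(E^-)$ members and is $(k-1)$-supported by its share of the weights. Let $m_0,m_1$ be the integer parts of the two totals, labelled so that $m_1\le m_0$. Then $m_0+m_1\le r_k(F)<2^k$.

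Since $m_1<2^{k-1}$, we can write $m_1=r_{k-1}(F_1)$ with $F_1\subseteq[k-1]$. By induction,

$$r_{n-1}(E^-)<|Y_1|\le r_{n-1}(F_1^-).$$

Lemma 2.2(a) now forces $E<F_1$, and so $m_1>r_{k-1}(E)$. By Lemma 2.2(b),

$$m_0<r_k(F)-r_{k-1}(E)=r_{k-1}(F).$$

Hence $m_0=r_{k-1}(F_0)$ for some $F_0\subseteq[k-1]$ with $F_0<F$. We now have $F_0^-\le E<F_1\le F_0$, so Lemma 2.3 applies with $d=k-1$. With the inductive bounds it gives

$$|Y|=|Y_0|+|Y_1|\le r_{n-1}(F_0^-)+r_{n-1}(F_1^-)\le r_n(F^-),$$

which is a contradiction. □

**Theorem 2.7** *Let $1\le k<n$, and let $m=r_k(F)$ with $F\subseteq[k]$. Then*

$$r_k(F^-)\ \le\ L(n,k,m)\ \le\ r_n(F^-).$$

**Proof of 2.7:** The upper bound is Theorem 2.6 with unit weights on the data set.

For the lower bound we may take $n=k+1$. Given $\mathcal B\subseteq\{0,1\}^k$, form $A$ by appending to each member the entry that makes its number of ones odd. To each member of the interior of $\mathcal B$, append instead the entry that makes this number even. Each vector so obtained lies outside $A$ and has all its $k+1$ neighbours in $A$, so it is a $k$-limit. Now take $\mathcal B=\{G\subseteq[k]:G<F\}$ and use Lemma 2.2(c). □

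The passage between the $k$-cube and the parity classes of the $(k+1)$-cube is familiar from the isoperimetric problem of Körner and Wei [KW84].

If $m<\binom k{\le w}$ then $|F|\le w$, and we obtain the bound $L<\binom n{\le w-1}$ quoted in the introduction. For a numerical example, let $n=100$, $k=10$ and $m=200$. Then $F=\{1,2,7,10\}$, and there are at most $r_{100}(\{1,2,7\})=5055$ limits. The Sauer–Shelah bound for these values exceeds $10^{10}$.

When $|F|\le2$ the two sides of Theorem 2.7 agree.

**Corollary 2.8** *If $1\le k<n$ and $1\le N\le k+1$, then*

$$M(n,k,N)=1+Nk-\binom N2 .$$

**Proof of 2.8:** The sets $\emptyset,\{1\},\dots,\{N-1\}$ and their neighbours in the $k$-cube form a family of size $1+k+\sum_{i=1}^{N-1}(k-i)=1+Nk-\binom N2$. The construction in the last proof turns this into a data set with at least $N$ limits.

For the lower bound, first let $N\le k$. Put $F=\{N-1,k\}$, or $F=\{k\}$ if $N=1$. Then $r_k(F)=Nk-\binom N2$ and $r_n(F^-)=N-1$, so the claim follows from Theorem 2.7. The formula has the same value at $N=k+1$ as at $N=k$, which settles the remaining case. □

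In particular, a data set of at most $\binom{k+1}2$ patients has fewer than $k$ limits, however many symptoms are recorded.

## 3 Combinatorial results

We now estimate $M(n,k,N)$ in general.

**Definition 3.1** *For $1\le N\le2^n$ let*

$$\Psi(n,k,N)=\min_{1\le w\le n+1}\left\lceil N\Big/\binom n{\le w-1}\right\rceil\binom k{\le w},$$

*and for $N\ge4$ let $\Phi(n,k,N)=\min\{\Psi(n,k,N)\log N,\ 2^k\log\log N\}$.*

Taking $w=n+1$ shows that $\Psi\le2^k$. We begin by expressing Theorem 2.6 in terms of $\Psi$.

**Lemma 3.2** *Let $1\le k\le n$. If a non-empty set $Y$ is $k$-supported by weights of total $W$, then $\Psi(n,k,|Y|)\le6W\log W$.*

**Proof of 3.2:** We have $W\ge k+1\ge2$, and we may assume that $W<2^k$. Write $\lfloor W\rfloor=r_k(F)$ with $F\subseteq[k]$. Then $|F|=w+1$ for some $w\ge1$. Let $a$ be the least element of $F$. We claim that

$$r_n(F^-)\le(a+1)\binom n{\le w-1}\qquad\text{and}\qquad(a+1)\binom k{\le w}\le6w\,r_k(F). \tag{4}$$

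A set preceding $F^-$ either has fewer than $w$ elements, or has $w$ elements of which the least is at most $a$. This gives the first inequality.

For the second, note that every $G\subseteq[k]$ with $|G|\le w+1$ that contains some $j<a$ precedes $F$. Counting such pairs $(j,G)$ gives $(a-1)\binom{k-1}{\le w}\le(w+1)r_k(F)$. Also $\binom k{\le w}\le2\binom{k-1}{\le w}$ and $\binom k{\le w}\le r_k(F)$. Hence $(a+1)\binom k{\le w}\le(2w+4)r_k(F)$, which proves (4).

Theorem 2.6 and (4) give $\Psi(n,k,|Y|)\le6wW$. Finally $2^w\le\binom k{\le w}\le W$. □

When $N$ is very large, this bound misses a factor of about $\log N$. To recover it we use the Sauer–Shelah lemma: a subset of $\{0,1\}^D$ of VC-dimension at most $d$ has at most $\binom D{\le d}\le(D+1)^d$ members. Here the VC-dimension is the largest size of a *shattered* index set, that is, one on which all patterns occur.

**Lemma 3.3** *Let $k\ge2$ and $|A|=m$. Suppose that the set $X$ of $k$-limits of $A$ is non-empty and has VC-dimension $d$.*

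*(a) We have $d\le k-2+2^{4m/2^k}$. If $m<2^k$ then $d\le\log m$.*

*(b) For each non-empty $V\subseteq A$, at most $2^{d|V|}$ vectors $\mathbf x\in X$ satisfy $s(\mathbf x,V)\ge2$.*

**Proof of 3.3:** (a) Let $X$ shatter a set $J$ of size $d$. Then $A$ shatters every subset of $J$ of size at most $k$. If $m<2^k$, it follows that $d<k$ and $2^d\le m$.

For the general bound we may assume that $d\ge k$. Fix $k-2$ indices of $J$, and a pattern on them shown by at most $4m/2^k$ members of $A$. On these members, any two of the other indices of $J$ show all four patterns. Those $d-k+2$ indices therefore give distinct columns of length at most $4m/2^k$.

(b) Regard the members of $V$ as the rows of a matrix. If $s(\mathbf x,V)\ge2$, then $\mathbf x$ agrees with every constant column, and has equal entries at any two equal columns. So $\mathbf x$ is determined by its entries at one representative of each distinct non-constant column. There are fewer than $2^{|V|}$ representatives, and the Sauer–Shelah lemma gives the result. □

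The next lemma shows that, apart from a few exceptions, limits are supported many times over. Setting aside the objects that are determined by a few rows is modelled on the use of 'own subsets' for cover-free families [EFF85, Für96].

**Lemma 3.4** *Let $k\ge3$ and $|A|=m<2^k$, and let $b$ be a positive integer. After at most $m^{4b}$ of the $k$-limits of $A$ are discarded, the rest are $(k-2)$-supported by weights $1/b$ on the members of $A$.*

**Proof of 3.4:** Discard a limit $\mathbf x$ if $s(\mathbf x,V)\ge2$ for some $V\subseteq A$ with $|V|\le2b-1$. There are at most $m^{2b}$ non-empty sets $V$ of this size. By Lemma 3.3, each accounts for at most $m^{2b}$ limits.

Let $\mathbf x$ be a remaining limit and let $|I|\le k-2$. Then $s(\mathbf x,A_{\mathbf x,I})\ge2$, so $|A_{\mathbf x,I}|\ge2b$. Choose $V\subseteq A_{\mathbf x,I}$ of size $2b-1$. Since $s(\mathbf x,V)<2$, there are two indices such that every member of $V$ differs from $\mathbf x$ in at least one of them. At one of these indices, say $j$, at least $b$ members differ from $\mathbf x$. Then $j\notin I$ and

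$$|A_{\mathbf x,I}|\ge|A_{\mathbf x,I\cup\{j\}}|+b.$$

Downward induction from $|I|=k-2$ gives $|A_{\mathbf x,I}|\ge b(k-|I|)$, which is more than Definition 2.5 requires. □

For the upper bound on $M$ we adapt the usual random construction of cover-free families (see [SWZ00]). Call a vector *odd* or *even* according to its number of ones. We keep the data odd and count only even limits, so that the two cannot overlap.

**Lemma 3.5** *If $1\le w\le k<n$ and $1\le N\le2^{n-2}$, then*

$$M(n,k,N)\le144\,w^{3/2}\left\lceil N\Big/\binom n{\le w-1}\right\rceil\binom k{\le w}\ln n .$$

**Proof of 3.5:** Put $B=\binom k{\le w}$, $u=n-k$ and $p=\min\{1/2,w/k\}$. We first show that for any Hamming ball of radius $w-1$ there is a set of at most $36w^{3/2}B\ln n$ odd vectors to which the whole ball has similarity at least $k$. After a translation, the ball is centred at $\mathbf 0$ and the vectors are to have some prescribed parity. We must match every pattern on $k$ indices with at most $w-1$ ones. The number $Q$ of these patterns satisfies

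$$\ln Q\le(\min\{k,u\}+w-1)\ln n .$$

Draw a vector whose entries are independently 1 with probability $p$. We have

$$p^w(1-p)^{k-w}\ge\frac1{\sqrt{8w}\,B}.$$

For $w\le k/2$ this follows from the standard estimate $\binom kwp^w(1-p)^{k-w}\ge(8w(1-p))^{-1/2}$ [MS77, Chapter 10, Lemma 7]. For $w>k/2$ it follows from $B\ge2^{k-1}$. As $p\le1/2$, each required pattern appears with probability at least $p^{w-1}(1-p)^{k-w+1}\ge1/(2p\sqrt{8w}\,B)$.

Independently, the other $u$ entries have either given parity with probability at least $\frac12(1-(1-2p)^u)\ge\frac13\min\{1,pu\}$. So the vector has both the pattern and the right parity with probability at least

$$q=\frac{\min\{1,pu\}}{6p\sqrt{8w}\,B}.$$

The quantity $p(\min\{k,u\}+w-1)$ is at most $2w$, and also at most $wpu$. Hence $(\ln Q)/q\le34w^{3/2}B\ln n$. After $\lfloor36w^{3/2}B\ln n\rfloor$ independent draws, the expected number of patterns not matched by a draw of the right parity is less than 1. This proves the claim for one ball.

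Now choose $4\lceil N/\binom n{\le w-1}\rceil$ centres independently and uniformly. The expected number of even vectors in the union of their balls is at least

$$2^{n-1}\left(1-e^{-4N/2^n}\right)\ge N,$$

because $1-e^{-z}\ge z/2$ for $0\le z\le1$. Fix centres that achieve this, and take the union of the corresponding sets of odd vectors. □

**Theorem 3.6** *There are absolute constants $c,C>0$ such that, for all $2\le k<n$ and $4\le N\le2^{n-2}$,*

$$c\,\frac{\Phi}{(\log\Phi)^2}\ \le\ M(n,k,N)\ \le\ C\,\Phi\,(\log\Phi)^{3/2},$$

*where $\Phi=\Phi(n,k,N)$.*

**Proof of 3.6:** Write $\Psi=\Psi(n,k,N)$. For the lower bound, let $A$ have $m$ members and at least $N$ limits. It is enough to show that $\Phi\le768\,m(\log m)^2$.

Suppose first that $m\ge2^k$. Lemma 3.3(b) with $V=A$ gives $\log N\le md$. By Lemma 3.3(a),

$$\log\log N\le\log m+\log k+4m/2^k .$$

Thus $\Phi\le2^k\log\log N\le2m\log m+4m$.

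Suppose next that $m<2^k$. Then $k\ge3$, since $M(n,2,2)=4$ by Corollary 2.8. Put $b=\lfloor\log N/(8\log m)\rfloor$. If $b=0$, then Lemma 3.2 with unit weights gives $\Phi\le\Psi\log N\le48m(\log m)^2$.

If $b\ge1$, then $m^{4b}\le\sqrt N\le N/2$. Lemma 3.4 provides a set $Y$ of at least $N/2$ vectors which is $(k-2)$-supported by weights of total $m/b$. Using $\binom k{\le w}\le4\binom{k-2}{\le w}$ and then Lemma 3.2, we get

$$\Psi\le8\,\Psi(n,k-2,|Y|)\le48\,\frac mb\log m .$$

Since $\log N\le16b\log m$, it follows that $\Phi\le768\,m(\log m)^2$.

For the upper bound, suppose first that $\Phi=2^k\log\log N$. Work in dimension $n'=\max\{k+1,\lceil\log N\rceil+1\}\le n$. A uniformly random odd vector shows a given pattern on $k$ indices with probability $2^{-k}$. By the union bound, some set of at most

$$1+2^k\ln\left(2^k\binom{n'}k\right) \tag{5}$$

odd vectors shows all such patterns. All $2^{n'-1}\ge N$ even vectors are then limits. For either value of $n'$, the quantity (5) is $O(k2^k\log\log N)=O(\Phi\log\Phi)$.

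In the remaining case $\Phi=\Psi\log N$ and $\Psi<2^k$. The minimum defining $\Psi$ is then attained at some $w<k$, and $2^w\le\Psi$. If $N<k$, then Corollary 2.8 gives

$$M(n,k,N)\le N(k+1)\le2\min\left\{N(k+1),\binom k{\le2}\right\}\le2\Psi .$$

If $N\ge k$, apply Lemma 3.5 in dimension $n'=\min\{n,k+N\}$, noting that $N\le2^{n'-2}$. Replacing $n$ by $n'$ does not change the ceiling in that lemma: when $n'<n$, it equals $N$ for $w=1$ and 1 for $w\ge2$. Since $\ln n'\le2\log N$, we obtain $M(n,k,N)\le288w^{3/2}\Phi$, and $w\le\log\Phi$. □

## 4 Asymptotic results

In this section we describe how the number of limits grows with the size of the data set. We start with sizes polynomial in $k$.

**Corollary 4.1** *For each integer $w\ge1$ there are constants $c_w,C_w>0$ such that, whenever $k<n$ and $C_wk^w\ln n\le m<\binom k{\le w+1}$,*

$$\frac{c_w}{\ln n}\cdot\frac mk\left(\frac nk\right)^{w-1}\ \le\ L(n,k,m)\ \le\ C_w\,\frac mk\left(\frac nk\right)^{w-1}.$$

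**Proof of 4.1:** If $C_w$ is large enough then $m\ge\binom k{\le w}$. So $m=r_k(F)$ with $|F|=w+1$, and in particular $k>w$. Theorem 2.7 and (4) give

$$L(n,k,m)\le6wm\binom n{\le w-1}\Big/\binom k{\le w},$$

which proves the upper bound.

For the lower bound let $t=\lfloor m/(144w^{3/2}\binom k{\le w}\ln n)\rfloor$, which is at least 1 when $C_w$ is large. Lemma 3.5 gives $L(n,k,m)\ge\min\{t\binom n{\le w-1},2^{n-2}\}$. The first term is bounded by a polynomial in $n$ depending only on $w$, so taking the minimum costs only a constant factor. □

Suppose that $n$ is polynomial in $k$. Up to logarithmic factors, the number of limits is then proportional to $m$ between consecutive powers of $k$, and is multiplied by $n/k$ near each of $k^2,k^3,\dots$ For $k=\alpha n$ and $m=n^c$ we get the exponent $c-1$ stated in the introduction, with integer values of $c$ following by monotonicity in $m$.

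For data sets of exponential size the rate can be found exactly. Let $H$ be the binary entropy function.

**Corollary 4.2** *Fix $0<\alpha<1$ and $0<\rho<1/2$. If $k=(\alpha+o(1))n$ and $m=2^{(H(\rho)+o(1))k}$ as $n\to\infty$, then*

$$L(n,k,m)=2^{(H(\alpha\rho)+o(1))n}.$$

**Proof of 4.2:** Writing $m=r_k(F)$, we have $|F|=(\rho+o(1))k$. Theorem 2.7 gives $L\le\binom n{\le|F|-1}$, which proves the upper bound. For the lower bound, fix $0<\epsilon<\rho$ and use Lemma 3.5 with $w=\lfloor(\rho-\epsilon)k\rfloor$ and $N=\binom n{\le w-1}$. For large $n$ this gives $M(n,k,N)\le m$. Now let $\epsilon\to0$. □

This rate is discontinuous at $m\approx2^k$. By Theorem 2.7, a set of $2^{k-1}$ vectors has at most $2^{(H(\alpha/2)+o(1))n}$ limits, an exponentially small part of the cube. By (5) with $n'=n$, a set of $2n\cdot2^k$ vectors is enough to make half the cube into limits.

Finally we allow as many symptoms as we like.

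**Corollary 4.3** *Let $k\ge2$, $N\ge4$ and $n\ge k+N$. Then $M(n,k,N)$ is within a factor $O((\log\Phi^*)^3)$ of*

$$\Phi^*=\min\{kN,\ k^2\log N,\ 2^k\log\log N\}.$$

**Proof of 4.3:** Here $\Psi=\min\{N(k+1),\binom k{\le2}\}$, which has order $k\min\{N,k\}$. Considering $N<k$ and $N\ge k$ separately, we see that the ratio of $\Psi\log N$ to $\min\{kN,k^2\log N\}$ lies between a positive constant and $O(\log k)$. Since $k\le\Phi^*$, the result follows from Theorem 3.6. □

So a set of $m$ vectors can have doubly exponentially many limits while $k$ is somewhat below $\log m$. From there up to about $\sqrt m$ the number is singly exponential, and for $k\ge\sqrt{2m}$ it is less than $k$.

We have not determined the logarithmic factors in Theorem 3.6. Our last result shows that doing so would involve two classical problems. Let $T(m,r)$ be the largest size of an *$r$-cover-free* family on $m$ points, that is, one in which no member lies in the union of at most $r$ others. For $m\ge2^k$, let $K(m,k)$ be the largest dimension in which some set of at most $m$ vectors shatters every $k$ indices.

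**Proposition 4.4** *Let $k\ge2$ and $L^*=\sup_nL(n,k,m)$.*

*(a) If $1\le m<2^k$, then $T(m,k)-m\le L^*\le m\,T(m,k-\lfloor\log m\rfloor)$.*

*(b) If $m\ge2^k$, then $2^{K(m,k)}-m\le L^*\le2^{mK(m,k)}$.*

**Proof of 4.4:** (a) Use the members of a $k$-cover-free family as the columns of a matrix with $m$ rows, adding zero columns if necessary. The unit vector belonging to each member has similarity at least $k$ to the set of rows, and at most $m$ of these vectors are rows. This gives the lower bound.

The upper bound uses a form of the halving argument [Lit88]. For each limit $\mathbf x$ of $A$, let $\phi(\mathbf x)$ be the minimum of $2^{|I|}|A_{\mathbf x,I}|$ over $|I|\le k$, and let $I_{\mathbf x}$ be a largest set attaining it. Then $1\le\phi(\mathbf x)\le m$ and $|I_{\mathbf x}|\le\log m<k$. By the choice of $I_{\mathbf x}$, at each index $j\notin I_{\mathbf x}$ more than half the members of $V_{\mathbf x}=A_{\mathbf x,I_{\mathbf x}}$ agree with $\mathbf x$. Suppose that another limit $\mathbf y$ agrees with $\mathbf x$ on $I_{\mathbf x}$. Adding to $I_{\mathbf x}$ an index at which they differ shows that $\phi(\mathbf y)<\phi(\mathbf x)$.

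Now consider the limits with one fixed value of $\phi$. Take one of them, $\mathbf y$, and at most $k-\lfloor\log m\rfloor$ others. For each of these others $\mathbf x$, add to $I_{\mathbf y}$ an index of $I_{\mathbf x}$ at which $\mathbf x$ and $\mathbf y$ differ. Some member of $A$ matches $\mathbf y$ on the resulting set of at most $k$ indices. It lies in $V_{\mathbf y}$ and in none of the sets $V_{\mathbf x}$. So these sets are distinct and form a $(k-\lfloor\log m\rfloor)$-cover-free family. There are at most $m$ values of $\phi$.

(b) If $A$ shatters every $k$ indices, then every vector outside $A$ is a limit. Conversely, the limits of any set of at most $m$ vectors have VC-dimension at most $K(m,k)$, so the upper bound follows from Lemma 3.3(b) with $V=A$. □

For large $m$, the classical estimates place $\log T(m,k)$ between the orders $m/k^2$ and $m\log k/k^2$ [DR82, EFF85, Für96]. They place $\log K(m,k)$ between the orders $m/(k2^k)$ and $m/2^k$ [KS73]. In each case the gap is at most logarithmic in $m$, like the factors that remain in Theorem 3.6.
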